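# The Depth of Genealogical Searching in Iterated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The *depth* of a lineage of Bayesian learners is the number of generations it needs to forget its ancestor. Chazelle and Karntikoon bounded it by $\log_{1/\Delta}(4/\rho)$, where $\rho$ is the tolerance and $\Delta$ is the largest total variation distance between two hypotheses. This bound is void when $\Delta=1$ and can be exponentially loose when $\Delta<1$. We remove both limitations for arbitrarily changing priors bounded below by $\varepsilon$. For every connected hypothesis family, the depth is $O(\varepsilon^{-\lfloor s/2\rfloor}\ln\frac1\rho)$, where the packing number $s$ equals 1 exactly when $\Delta<1$. The exponent is optimal for every family with odd $s$ and within one of optimal for all others. We also show that, for every such sequence of priors, the growth of the depth with the amount of training data is set by a bottleneck Chernoff information.**

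## I. INTRODUCTION

Given $n$ hypotheses and a chain of speakers $t,t-1,\dots,0$, let each speaker hear $m$ sentences from the preceding one and then draw a hypothesis from its own posterior. The priors may differ from speaker to speaker. The *depth* $\mathbb D_\rho$ of this lineage is the least $t$ such that changing the language of speaker $t$ moves that of speaker 0 by at most $\rho$ in $\ell_1$-norm. In their work on genealogical searching, Chazelle and Karntikoon [3, Theorem 3.1] proved, as their main result on iterated learning, that

$$\mathbb D_\rho\le\log_{1/\Delta}(4/\rho)\tag{1}$$

for all positive priors. Here $\Delta$ is the largest total variation distance between the data distributions of two hypotheses.

A single pair of dissimilar hypotheses spoils (1), even when a chain of similar ones connects them. This happens in a dialect continuum, where neighboring dialects share sentences and the extreme ones share none. We give bounds that account for such chains. They involve a *floor* $\varepsilon$, meaning that every prior gives every hypothesis probability at least $\varepsilon$. The priors are otherwise unrestricted.

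1) Arbitrary priors: Without a floor, we sharpen (1) by using Hellinger affinities, which can halve the bound. We also show that no bound valid for all positive priors can beat the order $1/(1-\Delta)$ as $\Delta\to1$. Further progress must therefore take the priors into account (Section II).

2) Screens: Our main theorem bounds the depth of every connected family by $O(\varepsilon^{-\lfloor s/2\rfloor}\ln\frac1\rho)$, where $s$ counts disjoint separators that we call *screens*. The families covered by (1) are those with $s=1$. A nearly matching lower bound holds for each individual family with $s\ge2$. The worst exponent over families of $n$ hypotheses is $n/4+O(1)$ (Section III).

3) Overlaps: We prove a bound with explicit constants in which $1-\Delta$ is replaced by a bottleneck overlap $\theta\ge1-\Delta$. For fixed $n,\varepsilon,\rho$, the depth is $\Theta(1/\theta)$ for *every* sequence of priors. The gain over (1) can be exponential in $m$ (Section IV).

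### Discussion

When all speakers share a prior, iterated learning is a Gibbs sampler [7], whose convergence time is studied in [15]. Chazelle and Wang [4] prevent forgetting by lengthening the training sessions. Navarro et al. [12] show by simulation and experiment that unequal priors can change the behavior of the chain considerably.

With unequal priors, the depth is a merging time of an inhomogeneous Markov chain in the sense of Saloff-Coste and Zúñiga [17]. Its finiteness under a floor follows from standard minorization, so the issue is its size. The closest general estimates come from consensus theory. Chazelle's energy bound [2] has exponent $n-1$ in the reciprocal of the smallest nonzero weight. For continuous-time systems whose cuts are balanced within a factor $R$, Martin and Girard [11] obtain a contraction factor $1-(8Rn^2)^{-\lfloor n/2\rfloor}$ per suitably defined period. The analogue of $R$ here is $1/\varepsilon$. Our exponent adapts to the family, and its worst value is about half of theirs.

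Several ingredients are borrowed. Measuring transitions by their exponents is the method of Freidlin and Wentzell [6], and Lemma 3.2 adapts the classical duality between shortest paths and disjoint cuts. The sorted Lyapunov function of Section IV is due to Hendrickx and Tsitsiklis [8] and was made quantitative in [11]. We adapt it to discrete chains whose diagonal entries can be of order $\varepsilon$. That changing reversible kernels can create drift is known from [1], [9] and from Brownian ratchets [16]. Theorem 4.4 uses this effect directly, while Section III-C builds a pump inside an arbitrary prescribed family. For a shared prior, the rate in Theorem 2.1 corresponds to known Hellinger bounds on strong data processing constants [13], [14].

## II. ARBITRARY PRIORS

### A. The Model

The model is that of [3], written with row-stochastic matrices. The hypotheses form the set $\mathcal H=\{1,\dots,n\}$, with $n\ge2$. A *datum* is an entire batch of $m$ sentences. The data form a finite set $X$, and $h_i(x)$ is the probability of $x$ under hypothesis $i$. These distributions are arbitrary. We discard any datum that no hypothesis can produce.

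Write $i\sim x$ if $h_i(x)>0$. This defines a bipartite graph $G$, in which the neighbors of $i$ form its *support*. If $G$ is disconnected, the depth is infinite for $\rho<1$, so we assume throughout that it is connected.

For a positive prior $p$, put

$$W(i,x)=h_i(x),\qquad B(x,i)=\frac{p_ih_i(x)}{\sum_lp_lh_l(x)},\qquad K=WB,\qquad Q=BW.$$

The matrix $K$ describes one generation as seen on hypotheses, and $Q$ describes it as seen on data. A subscript $k$ refers to the prior of speaker $k$. Languages are distributions on $\mathcal H$ obeying $a_k=a_{k+1}K_k$. Thus $a_0=a_tM_t$, where

$$M_t=K_{t-1}\cdots K_0=WQ_{t-1}\cdots Q_1B_0.\tag{2}$$

The depth is the least $t$ with $\max_{\bar a}\|(a_t-\bar a)M_t\|_1\le\rho$, where $\bar a$ ranges over all distributions.

For a stochastic matrix $M$, let $\tau(M)$ be the largest total variation distance between two rows. This coefficient is submultiplicative. It equals the $\ell_1$-operator norm of $M$ on zero-sum row vectors. It also equals the largest ratio $\operatorname{osc}(Mf)/\operatorname{osc}f$, where $\operatorname{osc}f=\max f-\min f$ (see [18]). Set $\tau_t=\tau(M_t)$, which is nonincreasing in $t$. Whatever $a_t$ is, the maximum defining the depth lies between $\tau_t$ and $2\tau_t$. Hence

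$$\tau_t\le\rho/2\ \Rightarrow\ \mathbb D_\rho\le t,\qquad\quad\tau_t>\rho\ \Rightarrow\ \mathbb D_\rho>t.\tag{3}$$

### B. Bounding the Lineage Depth

Define the *overlap* $\omega(i,l)=\sum_x\min\{h_i(x),h_l(x)\}$, so that $1-\Delta=\min_{i,l}\omega(i,l)$. Let $F=\min_{i,l}\big(\sum_x\sqrt{h_i(x)h_l(x)}\big)^2$.

**Theorem 2.1.** *For all positive priors, $\tau_t\le\min\{\Delta,1-F\}^t$. Conversely, the supremum of $\tau_t$ over shared positive priors is at least $\max\{2\Delta-1,\,1-\sqrt F\}^t$.*

*Proof.* We have $\tau(K)\le\tau(W)=\Delta$. By Cauchy–Schwarz,

$$K(i,l)=p_l\sum_x\frac{h_i(x)h_l(x)}{\sum_up_uh_u(x)}\ \ge\ p_l\Big(\sum_x\sqrt{h_i(x)h_l(x)}\Big)^2.\tag{4}$$

Every row of $K$ thus dominates $Fp$, which gives $\tau(K)\le1-F$.

Now let $p$ tend to the uniform distribution on a pair $\{i,l\}$. In the limit, the chain stays in this pair and switches with probability $w=\sum_xh_i(x)h_l(x)/(h_i(x)+h_l(x))$, where $0/0=0$. After $t$ steps, rows $i$ and $l$ are at distance $(1-2w)^t$. The converse follows from $w\le\omega(i,l)$ and $2w\le\sum_x\sqrt{h_i(x)h_l(x)}$. □

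For two coins with biases $(1\pm\Delta)/2$, we have $1-F=\Delta^2$, so (3) halves the bound (1), up to rounding.

## III. SCREENS

We now fix the family and ask how the depth grows as the floor $\varepsilon\le1/n$ shrinks. Let $\mathbb D_\rho(\varepsilon)$ be the largest depth of a lineage with floor $\varepsilon$. In this section, all implied constants depend on the family alone, and $\beta$ is the least positive value of $h_i(x)$.

### A. The Screen Number

A *screen* between distinct hypotheses $a,b$ is a union of supports that meets every path of $G$ from $a$ to $b$. The *screen number* $s$ is the largest number of pairwise disjoint screens between $a$ and $b$, maximized over $a\ne b$.

The supports of $a$ and $b$ are themselves screens. Therefore $s=1$ if and only if any two supports intersect, that is, if and only if $\Delta<1$.

### B. Bounding the Lineage Depth

The following theorem is the central result of this paper.

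**Theorem 3.1.** *Let $0<\rho<1/2$. Every connected family satisfies*

$$\mathbb D_\rho(\varepsilon)=O\Big(\varepsilon^{-\lfloor s/2\rfloor}\ln\frac1\rho\Big).$$

*If $s\ge2$ and $j=\max\{1,\lfloor(s-1)/2\rfloor\}$, then, for all $\varepsilon$ below a constant depending on the family,*

$$\mathbb D_\rho(\varepsilon)=\Omega\Big(\frac{\varepsilon^{-j}}{(\ln1/\varepsilon)^{j-1}}\,\ln\frac1\rho\Big).$$

*The two exponents of $1/\varepsilon$ agree when $s$ is odd or $s=2$.*

Put $\kappa=\lfloor s/2\rfloor$. For the upper bound, we first show that, under any one prior, any two data can reach a common datum at cost at most $\kappa$. We then find a generation at which the analysis can treat the prior as frozen.

Given $V:\mathcal H\to[0,1]$, set $V(x)=\min_{i\sim x}V(i)$. For $i\sim x$, give the arc $i\to x$ cost 0 and the arc $x\to i$ cost $V(i)-V(x)$. Let $d_V(u,v)$ be the least cost of a path from $u$ to $v$.

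**Lemma 3.2.** *For any $V$ and any $x,y\in X$, some $z\in X$ satisfies $d_V(x,z)\le\kappa$ and $d_V(y,z)\le\kappa$.*

*Proof.* Choose hypotheses $a,b$ with $d_V(x,a)=d_V(y,b)=0$. Suppose that no datum can be reached from both $a$ and $b$ at cost at most $\kappa$. Then $d_V(a,b)>\kappa$, since otherwise any datum in the support of $b$ would qualify.

Write $\varphi=d_V(a,\cdot)$. For $k=0,\dots,\kappa$, let $U_k$ be the union of all supports contained in $\{z\in X:k-1<\varphi(z)\le k\}$. We claim that $U_k$ is a screen.

Any path from $a$ to $b$ has an arc leaving $\{\varphi\le k\}$. This arc has positive cost, so it has the form $z\to i$, and

$$\varphi(z)\le k<\varphi(i)\le\varphi(z)+1-V(z).$$

Choose $l\sim z$ with $V(l)=V(z)$, and let $z'\sim l$. The route $z\to l\to z'$ is free, and the route $z'\to l\to z$ costs at most $V(z)$. Hence

$$k-1<\varphi(z)-V(z)\le\varphi(z')\le\varphi(z)\le k.$$

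The support of $l$, which contains $z$, therefore lies in $U_k$. This proves the claim.

We have found $\kappa+1$ disjoint screens whose data are all within cost $\kappa$ of $a$. By symmetry, there are $\kappa+1$ within cost $\kappa$ of $b$. Together they form $2\kappa+2>s$ disjoint screens, a contradiction. □

For a prior $p$ with floor $\varepsilon$, define $V$ by $p_i=\varepsilon^{V(i)}$. The denominator of $B(x,i)$ is at most $n\varepsilon^{V(x)}$, so

$$Q(x,x)\ge\beta,\qquad Q(x,y)\ge\frac{\beta^2}n\,\varepsilon^{V(i)-V(x)}\quad\text{if }x\sim i\sim y.\tag{5}$$

The first inequality holds because every hypothesis inferred from $x$ produces $x$ with probability at least $\beta$. Set

$$\Lambda=(e^2/\beta)^{2|X|},\qquad\gamma=\frac{\beta^2}{n\Lambda},\qquad\eta=\frac{\gamma^n\varepsilon^\kappa}4,\qquad L=\lceil1/\eta\rceil.$$

**Lemma 3.3.** *Any $L$ priors with floor $\varepsilon$ satisfy $\tau(Q_L\cdots Q_1)\le1/2$.*

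*Proof.* Take $f_0:X\to\mathbb R$ with $\operatorname{osc}f_0=1$, let $f_t=Q_tf_{t-1}$, and suppose that $\operatorname{osc}f_L>1/2$. Define

$$u_t=f_t-\min f_t+\eta,\qquad v_t=\max f_t-f_t+\eta,\qquad\sigma_t=\frac{\operatorname{osc}f_{t-1}-\operatorname{osc}f_t}\eta.$$

The functions $u_t,v_t$ take values in $[\eta,1+\eta]$. The minimum of $f_t$ never falls and its maximum never rises, so $\sigma_t\ge0$ and $\sum_t\sigma_t\le L$. For the same reason, both $g=u$ and $g=v$ satisfy

$$Q_tg_{t-1}\le g_t+\eta\sigma_t\le e^{\sigma_t}g_t.$$

Together with the first inequality of (5), this gives

$$0\le\ln\frac{(Q_tg_{t-1})(x)}{\beta\,g_{t-1}(x)}\le\sigma_t+\ln\frac1\beta+\ln\frac{g_t(x)}{g_{t-1}(x)}.\tag{6}$$

Sum over $t=1,\dots,L$. The last term telescopes to at most $\ln(1+1/\eta)\le L$, so the total is at most $L\ln(e^2/\beta)$. Summing also over the $2|X|$ pairs $(g,x)$ gives at most $L\ln\Lambda$. The middle terms of (6) are nonnegative, so there is one time $t$ at which all of them are at most $\ln\Lambda$. At that time,

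$$Q_tu_{t-1}\le\Lambda u_{t-1}\qquad\text{and}\qquad Q_tv_{t-1}\le\Lambda v_{t-1}.$$

Let $V$ correspond to the prior of $Q_t$, and drop the subscript $t-1$. By (5), $g(x)\ge\gamma\,\varepsilon^{V(i)-V(x)}g(y)$ whenever $x\sim i\sim y$. A cheapest path can be taken simple, so it visits at most $n$ hypotheses. Hence

$$g(x)\ge\gamma^n\varepsilon^{d_V(x,z)}g(z)\qquad(x,z\in X).$$

Let $x$ minimize $f$, let $y$ maximize it, and take $z$ from Lemma 3.2. Then

$$2\eta=u(x)+v(y)\ge\gamma^n\varepsilon^\kappa\big(u(z)+v(z)\big)\ge4\eta\operatorname{osc}f>2\eta,$$

which is impossible. □

By (2), $\tau_{kL+1}\le2^{-k}$. By (3), $\mathbb D_\rho\le1+L\lceil\log_2(2/\rho)\rceil$, which is the upper bound of Theorem 3.1.

### C. How Long Can a Lineage Remember?

Our slow lineages have periodic priors. For these, a lower bound at one tolerance extends to all smaller ones.

**Lemma 3.4.** *If the priors have period $P$ and $\tau_t\ge1/2$ for some $t\ge nP$, then $\mathbb D_\rho\ge\frac t{4n}\log_{3n}\frac1\rho$ for all $\rho<1/2$.*

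*Proof.* Let $t'=P\lfloor t/(nP)\rfloor$, so that $t/(2n)\le t'\le t/n$. Let $A$ be the restriction of $M_{t'}$ to the $(n-1)$-dimensional space of zero-sum row vectors, and let $\nu$ be its spectral radius. By periodicity, $\|A^k\|=\tau_{kt'}\le1$. The Cayley–Hamilton theorem gives

$$\tfrac12\le\|A^{n-1}\|\le\sum_{k=1}^{n-1}\binom{n-1}k\nu^k=(1+\nu)^{n-1}-1.$$

Thus $\nu\ge1/(3n)$, and $\tau_{kt'}\ge(3n)^{-k}$ for all $k$. Take $k=\lceil\log_{3n}(1/\rho)\rceil-1$. Both $\tau_{kt'}$ and $\tau_{t'}$ exceed $\rho$, so $\mathbb D_\rho>\max\{1,k\}\,t'\ge(k+1)t'/2$. □

Put $\delta=n\varepsilon$. We specify priors by *weights* in $[\delta,1]$, which have floor $\varepsilon$ once normalized.

If $s=2$, choose $a,b$ with disjoint supports. Give them weight 1 and give all other hypotheses weight $\delta$. The chain leaves $a$, or $b$, with probability at most $n\delta$ per step. Hence $\tau_t\ge1-2tn\delta$, and Lemma 3.4 proves the lower bound in this case.

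For $s\ge3$, we arrange the family into a row of *wells* separated by *walls*. Probability leaks slowly through the walls, and the changing priors pump it back toward the two ends.

**Lemma 3.5.** *Let $1\le J\le s-1$. There is a partition of $\mathcal H$ into nonempty wells $Z_0,\dots,Z_J$ and nonempty walls $Y_1,\dots,Y_J$ with the following properties, where $U_k$ is the union of the supports of the members of $Z_k$ and $Y_0=Y_{J+1}=\emptyset$.*

*(i) All neighbors of a datum in $U_k$ lie in $Y_k\cup Z_k\cup Y_{k+1}$.*

*(ii) A datum outside $\bigcup_kU_k$ has all its neighbors in a single wall.*

*(iii) For $0<k<J$, each member of $Y_k\cup Z_k$ is joined to $U_{k-1}$ by a path whose hypotheses lie in $Y_k\cup Z_k$. The same holds with $Z_k\cup Y_{k+1}$ and $U_{k+1}$.*

*Proof.* Take $s$ disjoint screens between some $a$ and $b$. Let $S$ consist of the hypotheses whose support lies within one of these screens. Put $V=0$ on $S$ and $V=1$ elsewhere, and let $\varphi=d_V(a,\cdot)$, which is integer-valued. For $i\sim x$, we have $\varphi(x)\le\varphi(i)\le\varphi(x)+1$. Moreover, $\varphi(i)=\varphi(x)$ unless $i\notin S$ and $x$ has a neighbor in $S$.

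A cheapest path from $a$ to $b$ visits all the screens. To pass from a datum in one screen to a datum outside it, the path must use a hypothesis outside $S$ and pay 1. Some screen datum therefore has $\varphi\ge s-1$, and so does some member of $S$. Define

$$Y_k=\{i\notin S:\varphi(i)=k\}\quad(1\le k\le J),$$

and place each remaining hypothesis $i$ in the well $Z_{\min\{\varphi(i),J\}}$. Then $Z_0$ and $Z_J$ are nonempty. A datum in $U_k$ has $\varphi=k$ if $k<J$, and $\varphi\ge J$ if $k=J$. This yields (i). A datum outside all the $U_k$ has no neighbor in $S$, so its neighbors share one value of $\varphi$. This yields (ii).

Among all partitions with nonempty end wells satisfying (i) and (ii), choose one minimizing $|Z_1|+\dots+|Z_{J-1}|$. All its parts are nonempty, since an empty part would disconnect $Z_0$ from $Z_J$.

Suppose that the set $C$ of members of $Y_k\cup Z_k$ violating the first half of (iii) is nonempty. A datum adjacent to $C$ is not in $U_{k-1}$. By (i), (ii) and the definition of $C$, all its neighbors lie in $C\cup Y_{k+1}$. If $C\cap Z_k=\emptyset$, no such datum is in $U_k$ either, so all its neighbors lie in $C$. This contradicts connectivity. Otherwise, moving $C$ into $Y_{k+1}$ preserves (i) and (ii) and shrinks $Z_k$, contradicting minimality. The second half of (iii) is symmetric. □

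*1) The pump.* Assume $s\ge3$ and apply the lemma with $J=2j$. We follow the chain on data. A datum has *position* $k$ if it lies in $U_k$ or if all its neighbors lie in $Y_k$. One step changes the position by at most one. A move from $k$ to $k+1$ must start in $U_k$ and pass through $Y_{k+1}$. If the members of $Z_k$ have weight $w$ and those of $Y_{k+1}$ have weight $w'$, it follows that

$$\mathbb P[k\to k+1]\le\frac{nw'}{\beta w}.\tag{7}$$

Set $\xi=\big(1-(\beta^2/n)^n\big)^{1/(2n)}$ and $T=\lceil\ln\delta/\ln\xi\rceil=\Theta(\ln1/\varepsilon)$. The *rest weights* are 1 on the wells and $\delta$ on the walls. For $1\le k\le j$, *stroke* $k$ consists of $T$ steps, indexed $t=0,\dots,T-1$. At step $t$, the members of $Y_k\cup Z_k$ have weight $\xi^t\ge\delta$, and all other hypotheses are at rest. The stroke thus opens wall $k$ and gradually empties well $k$ into well $k-1$.

A *cycle* consists of strokes $1,\dots,j$, followed by their mirror images in the same order. The mirror image of stroke $k$ acts on $Z_{J-k}\cup Y_{J-k+1}$. The mirror strokes leave $Z_0,\dots,Z_{j-1}$ and $Y_1,\dots,Y_j$ at rest. We assign priors with period $2jT$, so that each successive block of $2jT$ speakers, read chronologically, performs one cycle.

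**Lemma 3.6.** *Start the chain at a position at most $k$ at the beginning of stroke $k$, or at a position less than $k$ during that stroke. The probability that it reaches position $k+1$ during the stroke, or ends the stroke at position $k$, is $O(\delta T)$.*

*Proof.* Kill the chain when it reaches position $k+1$. At step $t$, all neighbors of a datum $x$ at position $k$ have weight at most $\xi^t$. Each move $x\to i\to y$ along edges of $G$ with $i\in Y_k\cup Z_k$ therefore has probability at least $\beta^2/n$. By (iii), some sequence of at most $n$ such moves leads to position $k-1$. The probability of remaining at position $k$ for $\ell$ consecutive steps is thus at most

$$\big(1-(\beta^2/n)^n\big)^{\lfloor\ell/n\rfloor}\le2\xi^{2\ell}.$$

By (7), the chain enters position $k$ at step $t'$ with probability at most $n\xi^{t'}/\beta$. Decompose according to the last entry. The chain is alive and at position $k$ at time $t\le T$ with probability at most

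$$2\xi^{2t}+\frac{2n}\beta\sum_{t'<t}\xi^{t'}\xi^{2(t-1-t')}=O(\xi^t).$$

The first term covers a chain that has been there since the stroke began. For $t=T$, the bound is $O(\delta)$. By (7) again, the chain is killed at step $t$ with probability $O(\xi^t)\cdot n\delta/(\beta\xi^t)=O(\delta)$. □

*2) Counting the leaks.* Measure time within a cycle by $t=0,\dots,2jT$. At time $t$, give position $k$ the *rank* $k-1$ if $t<kT$, and the rank $k$ otherwise. For $1\le k\le j$, this discounts position $k$ until stroke $k$ is complete. Within a cycle, one step raises the rank by at most one.

Call a state *exposed* if its position $k\ge1$ and its time $t$ satisfy $(k-1)T<t<kT$. No state at time 0 is exposed. A step that raises the rank never leads to an exposed state. Indeed, an exposed state has rank $k-1$, while its predecessor has position at least $k-1$ at a time at least $(k-1)T$, and hence has rank at least $k-1$.

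**Lemma 3.7.** *There is $\zeta=\Theta(\delta T)$ such that, from an unexposed state of rank $r$, the chain reaches rank $r+e\le j$ within the current cycle with probability at most $\zeta^e$, for every integer $e\ge0$.*

*Proof.* By the preceding remarks and the strong Markov property, it suffices to treat $e=1$. Put $k=r+1\le j$. Having rank at most $r$ means having position at most $k$ before time $kT$, and position at most $k-1$ from that time on. The rank can first exceed $r$ in three ways.

- Before stroke $k$, the chain moves from $k$ to $k+1$. Both $Z_k$ and $Y_{k+1}$ are at rest, so this has probability $O(\delta)$ per step by (7).
- During stroke $k$, the chain reaches $k+1$ or finishes at $k$. Lemma 3.6 applies because the initial state is unexposed, and gives $O(\delta T)$.
- After stroke $k$, the chain moves from $k-1$ to $k$. Both $Z_{k-1}$ and $Y_k$ are at rest, so this has probability $O(\delta)$ per step.

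The cycle has $2jT$ steps, so the total is $O(\delta T)$. □

*Proof of the lower bound in Theorem 3.1.* Take $\varepsilon$ small enough that $\zeta\le1/8$. Start the chain in $U_0$ and stop it if its rank reaches $j$. If a cycle ends at rank $r<j$, the next one begins at rank $\max\{r-1,0\}$.

Suppose that the chain stops in a given cycle. Consider the run of $\ell\ge1$ cycles that ends with this one and begins with the last cycle to start at rank 0. Let $e_i\ge0$ be the largest rank attained in the $i$-th cycle of the run, minus its initial rank. The rank drops by one at each of the $\ell-1$ boundaries, so

$$e_1+\dots+e_\ell\ge j+\ell-1.$$

There are at most $2^{j+2\ell-2}$ ways to write $j+\ell-1$ as an ordered sum of $\ell$ nonnegative integers. By Lemma 3.7, the probability of stopping in the given cycle is at most

$$\sum_{\ell\ge1}2^{j+2\ell-2}\zeta^{j+\ell-1}\le2(2\zeta)^j.$$

After $N$ cycles, the position is therefore less than $j$, except with probability at most $2N(2\zeta)^j$.

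Apply the mirror argument to a chain started in $U_J$. Its cycles are shifted by half a period. It starts at time $jT$ in an unexposed state of rank 0, meets $N+1$ mirror cycles, and finishes at time $jT$. At that time, a mirror rank below $j$ forces a mirror position below $j$. Its original position is then greater than $j$. This fails with probability at most $2(N+1)(2\zeta)^j$.

For $t=2jTN$, the rows of $M_tW=WQ_{t-1}\cdots Q_0$ indexed by $Z_0$ and $Z_J$ are the final distributions of such chains. Consequently,

$$\tau_t\ge\tau(M_tW)\ge1-4(N+1)(2\zeta)^j.$$

Choose $N=\lfloor(2\zeta)^{-j}/8\rfloor-1$, which is at least $n$ for small $\varepsilon$. Then $\tau_t\ge1/2$ and $t=\Omega(\varepsilon^{-j}T^{1-j})$. Lemma 3.4 finishes the proof. □

**Corollary 3.8.** *Every connected family of $n$ hypotheses satisfies $\mathbb D_\rho(\varepsilon)=O(\varepsilon^{-\lfloor(n+1)/4\rfloor}\ln\frac1\rho)$ for $\rho<1/2$. For each $n\ge5$, some family attains the exponent $\lfloor(n-1)/4\rfloor$, up to logarithmic factors. The exponents coincide when $n\equiv1,2\pmod4$.*

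*Proof.* If $s\ge2$, Lemma 3.5 with $J=s-1$ gives $n\ge2s-1$. Hence $s\le\lceil n/2\rceil$ always. Now let $h_i$ be uniform on $\{x_i,x_{i+1}\}$. The supports with odd $i$ are disjoint screens between 1 and $n$, so this family has $s=\lceil n/2\rceil$. Apply Theorem 3.1. □

Exponents above one require the priors to change. With a shared prior, $K$ is reversible and positive semidefinite. If $i\sim x$ and $l$ is a neighbor of $x$ of largest prior, then $p_iK(i,l)\ge\varepsilon\beta^2/n$. These pairs connect $\mathcal H$, so the usual path bound on the spectral gap [10] gives depth $O(\varepsilon^{-1}\ln\frac1{\varepsilon\rho})$.

## IV. OVERLAPS

The constants of Theorem 3.1 depend on the family, and hence on $m$. To make this dependence explicit, define the *bottleneck overlap*

$$\theta=\min_{\emptyset\ne S\subsetneq\mathcal H}\ \max_{i\in S,\ l\notin S}\omega(i,l).$$

It is the largest number such that the pairs with overlap at least $\theta$ connect $\mathcal H$. Thus $\theta\ge1-\Delta$, and $\theta>0$ for every connected family.

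### A. Bounding the Lineage Depth

**Theorem 4.1.** *Let $q=\lfloor(n-1)/2\rfloor$ and $0<\rho<1$. For every sequence of priors with floor $\varepsilon$,*

$$\frac{(1-\rho)\,\varepsilon}{2\theta}\ \le\ \mathbb D_\rho\ \le\ \Big\lceil\frac3\theta\Big(\frac3\varepsilon\Big)^q\ln\frac3\rho\Big\rceil.$$

The proof rests on the action of one generation on an indicator function. Write $g_{(1)}\ge\dots\ge g_{(n)}$ for the sorted values of $g\in\mathbb R^n$.

**Lemma 4.2.** *Let $S\subset\mathcal H$ have size $k$, with $0<k<n$. Put $g=K\mathbf 1_S$, $\alpha=1-g_{(k)}$ and $\alpha'=g_{(k+1)}$. Then $\alpha+\alpha'\ge\theta$, $\alpha\ge\varepsilon\alpha'$ and $\alpha'\ge\varepsilon\alpha$.*

*Proof.* Let $R$ be a set of $k$ indices carrying the $k$ largest values of $g$. Some $i\in R$ and $l\notin R$ have overlap at least $\theta$. Since $g=W(B\mathbf 1_S)$ and $0\le B\mathbf 1_S\le1$,

$$1-\alpha-\alpha'\le g_i-g_l\le1-\theta.$$

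Suppose that $R=S$. By the formula in (4), $p_iK(i,l)$ is symmetric in $i,l$, so

$$\sum_{i\in S}p_i(1-g_i)=\sum_{i\notin S}p_ig_i.$$

The left side lies in $[\varepsilon\alpha,\alpha]$ and the right side lies in $[\varepsilon\alpha',\alpha']$. This proves the last two claims.

If $R\ne S$, pick $i\in S\setminus R$ and $l\in R\setminus S$. By (4), the diagonal entries of $K$ are at least $\varepsilon$. Hence $\alpha'\ge g_i\ge\varepsilon$ and $\alpha\ge1-g_l\ge\varepsilon$. The claims follow because $\alpha,\alpha'\le1$. □

*Proof of Theorem 4.1.* Put $\lambda=\varepsilon/3\le1/6$. Following [8], define $\Phi(f)=\sum_{r=1}^n\lambda^{r-1}f_{(r)}$. This is a maximum of linear forms, one for each ordering of the coordinates. Therefore $\Psi(f)=\Phi(f)+\Phi(-f)$ is a seminorm that vanishes on constants. For $S$ as in the lemma,

$$\Psi(\mathbf 1_S)=\frac{(1-\lambda^k)(1-\lambda^{n-k})}{1-\lambda}\in\Big[\frac56,\frac65\Big].\tag{8}$$

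Since $\alpha\ge\varepsilon\alpha'$,

$$\Phi(\mathbf 1_S)-\Phi(g)\ge\lambda^{k-1}\alpha-\frac{\lambda^k\alpha'}{1-\lambda}\ge\frac12\lambda^{k-1}\alpha.$$

Passing to the complement of $S$ exchanges $\alpha$ and $\alpha'$. Adding the two inequalities gives

$$\Psi(\mathbf 1_S)-\Psi(g)\ge\frac12\big(\lambda^{k-1}\alpha+\lambda^{n-k-1}\alpha'\big)\ge\frac12\lambda^q\theta.\tag{9}$$

To check the last step, assume by symmetry that $k\le n/2$. If $k=n/2$, both exponents equal $q$, and $\alpha+\alpha'\ge\theta$. Otherwise $k\le q$, and $\alpha\ge\varepsilon\theta/(1+\varepsilon)\ge\lambda\theta$.

By (8) and (9), $\Psi(K\mathbf 1_S)\le(1-\lambda^q\theta/3)\Psi(\mathbf 1_S)$. Any $f$ is a constant plus $\sum_{k=1}^{n-1}c_k\mathbf 1_{S_k}$, where the sets $S_k$ are nested and $c_k=f_{(k)}-f_{(k+1)}$. Since $\Psi$ is linear on vectors sorted in a given order, $\Psi(f)=\sum_kc_k\Psi(\mathbf 1_{S_k})$. It follows that

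$$\Psi(Kf)\le(1-\lambda^q\theta/3)\,\Psi(f),\qquad\tfrac56\operatorname{osc}f\le\Psi(f)\le\tfrac65\operatorname{osc}f.$$

The seminorm is the same for all speakers, so $\tau_t\le\frac32e^{-t\lambda^q\theta/3}$. The upper bound follows from (3).

For the lower bound, take a cut attaining $\theta$. For $i,l$ on opposite sides,

$$K(i,l)\le\sum_x\min\Big\{h_i(x),\frac{p_l}{p_i}h_l(x)\Big\}\le\frac{p_l}\varepsilon\,\omega(i,l)\le\frac{p_l\theta}\varepsilon.$$

Each step crosses the cut with probability at most $\theta/\varepsilon$. Thus $\tau_t\ge1-2t\theta/\varepsilon$, whereas $\tau_t\le\rho$ at $t=\mathbb D_\rho$. □

Suppose now that the $m$ sentences are independent, with law $\mu_i$ under hypothesis $i$. Chernoff's theorem [5] states that $\omega(i,l)=e^{-mC(i,l)+o(m)}$, where

$$C(i,l)=-\ln\inf_{0<u<1}\sum_d\mu_i(d)^u\mu_l(d)^{1-u}$$

and $d$ ranges over sentences. Let $C_*=\max_S\min_{i\in S,\,l\notin S}C(i,l)$, the maximum being over nonempty proper subsets. Then $\theta=e^{-mC_*+o(m)}$, and Theorem 4.1 yields the exact growth rate of the depth.

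**Corollary 4.3.** *Fix the laws $\mu_i$, the floor $\varepsilon$ and $\rho\in(0,1)$. Uniformly over all sequences of priors, $\mathbb D_\rho=e^{mC_*+o(m)}$ as $m\to\infty$.*

For distinct laws, the right side of (1) is $e^{mC_{\max}+o(m)}$, where $C_{\max}=\max_{i,l}C(i,l)$. For example, take $n$ coins with biases evenly spaced from $1/4$ to $3/4$. Then (1) gives $(2/\sqrt3)^{m+o(m)}$, while the true depth is $e^{\Theta(m/n^2)+o(m)}$.

### B. Can the Exponent Be Lowered?

The exponent in Theorem 4.1 is about twice that of Corollary 3.8. This is unavoidable in a bound that is linear in $1/\theta$ and uniform over families, because the family can then be tuned to $\varepsilon$.

**Theorem 4.4.** *Let $n=2q+2$, $\varepsilon\le1/(16n^2)$ and $0<\theta\le\varepsilon/2$. Some family with bottleneck overlap $\theta$ has a lineage with floor $\varepsilon$ such that $\mathbb D_\rho\ge c_n\theta^{-1}\varepsilon^{-q}\ln\frac1\rho$ for all $\rho<1/2$. Here $c_n>0$ depends only on $n$.*

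*Proof.* Let $\delta=n\varepsilon$, and label the hypotheses $0,\dots,q$ and $0',\dots,q'$. For $1\le k\le q$, create a datum with probability $\theta$ under $k-1$ and $\theta/\delta$ under $k$. Do the same on the primed side. Add one datum with probability $\theta$ under both $q$ and $q'$. Each hypothesis puts its remaining mass on a private datum. The bottleneck overlap is $\theta$.

Alternate two priors. One gives weight 1 to even labels and $\delta$ to odd labels, and the other does the reverse. The moves $k-1\to k$ and $q\to q'$ always have probability at most $\theta$. At every other step, the move $k\to k-1$ has probability $w=\theta/(2\delta)$.

Start the chain on hypotheses at 0, and kill it when it reaches $q'$. Let $y_t(k)$ be the probability that it is alive with label at least $k$ at time $t$. Put $\bar y_k=\sup_ty_t(k)$, so that $\bar y_0=1$ and $\bar y_{q+1}=0$.

Fix $1\le k\le q$ and let $z_t=\max\{y_t(k)-\bar y_{k+1},0\}$. The chain is at $k$ with probability at least $z_t$. Hence $z_{t+1}\le z_t+\theta\bar y_{k-1}$ always, and $z_{t+1}\le(1-w)z_t+\theta\bar y_{k-1}$ at every other step. This gives $z_{t+2}\le(1-w)z_t+2\theta\bar y_{k-1}$. Since $z_0=0$ and $z_1\le\theta\bar y_{k-1}$, we obtain $z_t\le2\theta\bar y_{k-1}/w$ for all $t$. Thus

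$$\bar y_k\le\bar y_{k+1}+4\delta\,\bar y_{k-1}.$$

As $8\delta\le1/2$, downward induction on $k$ gives $\bar y_k\le8\delta\,\bar y_{k-1}$. The chain is therefore killed within $t$ steps with probability at most $t\theta(8\delta)^q$. The same holds from $0'$, so $\tau_t\ge1/2$ for $t=\lfloor1/(4\theta(8\delta)^q)\rfloor\ge2n$. Apply Lemma 3.4 with $P=2$. □

## V. CONCLUSIONS

Under a floor on the priors, the depth of iterated learning depends on how the hypotheses are linked to one another. The screen number controls its worst-case growth as the floor shrinks, and the bottleneck overlap controls its growth with the amount of training data.

Three gaps remain. For even $s\ge4$, Theorem 3.1 places the exponent between $s/2-1$ and $s/2$, and we do not know whether $s$ alone determines it. For odd $s\ge5$, the bounds differ by a power of $\ln(1/\varepsilon)$. Finally, we have shown the exponent of Theorem 4.1 to be optimal only for even $n$.
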